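# Partition-based distributed Kalman filtering and recurrence of the network graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the bounded-degree graphs on which every subsystem can estimate its own state in a scalable, distributed way whenever a centralized filter can. The networks are linear, Gaussian and arbitrarily time-varying, with bounded state matrices and process noise covariances bounded below. In place of detectability, we assume that the centralized Kalman filter, run with some inflation factor $\gamma>1$, keeps the error variance of each single subsystem below a level $\beta$. On a quasi-transitive graph, this guarantees a distributed estimator with size-independent error and communication if and only if the simple random walk is recurrent. For general graphs we give a necessary and sufficient electrical criterion. When it holds, a plug and play filter built from local models comes within any factor $1+\varepsilon$ of the optimal covariance at every subsystem. The worst-case number of communication rounds per sample needed to reach variance $4\beta$ is $\Theta(\beta)$ on the line and $e^{\Theta(\beta)}$ on the square grid. On the cubic grid no finite number suffices for large $\beta$. The inflation can be omitted on the line, but not on the square grid.

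## I. Introduction

Power grids, irrigation canals and vehicle formations consist of many coupled subsystems, and their composition changes during operation. Distributed estimators for such plants are of two kinds. In the first, every agent reconstructs the whole state. On strongly connected graphs detectability is then the exact requirement [2], [3], but the local order grows with the plant. In the second, called *partition-based*, each agent is responsible only for its own state [1], [4], [5]. The aim is to keep errors, memory and communication independent of the network size.

Farina and Carli [1] introduced a partition-based Kalman filter that propagates a block-diagonal upper bound on the error covariance and supports plug and play (PnP) operations. They prove its convergence under matrix inequality or small-gain conditions, and observe that detectability is not enough. Other works derive locality from uniform assumptions on the collective system. Examples are well-conditioned observability Gramians [6], complete uniform observability [7] and, for the dual control problem, stabilizability and detectability with size-independent constants [8]. The last paper proves near-optimality of truncated gains on graphs of subexponential growth.

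These assumptions, like a block-diagonal covariance bound, constrain every direction of the collective state space. Partition-based estimation asks for less, namely a small error at each single subsystem. The basic question is therefore whether a scalable distributed filter can meet this requirement whenever the centralized filter does.

In this paper we answer that question for linear Gaussian networks on bounded-degree graphs. We assume bounded state matrices, process noise covariances bounded below, and an arbitrarily small inflation margin in the centralized filter. The answer depends only on the graph.

1. We propose a *tapered* distributed Kalman filter. It converges when the centralized local variance, multiplied by an effective conductance of the graph, is small (Theorem 1). It needs no dwell time between PnP events.
2. We characterize the graphs on which the answer is always positive (Theorem 2). They are also the graphs on which bounded local variances force a size-independent block-diagonal covariance bound. Among quasi-transitive graphs they are exactly the recurrent ones. On all other graphs, even nonlinear estimators with unlimited memory can fail.
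3. We find the worst-case number of communication rounds on the integer lattices (Theorem 3). We also show that the margin is superfluous in dimension one and needed in dimension two (Proposition 2).

Effective resistance is known to govern static estimation from relative measurements [9], and dimension-dependent limits are known for consensus and vehicle formations [10], [11]. Our counterexamples build on these models. The new point is that weighted relative-measurement networks are the *only* obstruction, among all heterogeneous and time-varying linear dynamics in the class above.

Several tools are borrowed. Cut-off functions of small energy are the standard device behind the Mermin–Wagner theorem [12], and tapering is common in data assimilation [13]. We also use the IMS localization formula and exponential weights [14], [15], a passage from $\ell^\infty$ to $\ell^2$ bounds in the spirit of [16], and a selection argument on trees due to Furstenberg [17]. Lemma 4 is a filtering counterpart of the decay results in [6], [8].

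Section II presents the filter and Section III the conditions on the graph. Section IV discusses PnP operation, Section V gives the examples behind the lower bounds, and Section VI concludes. The proofs are collected in Appendix A.

**Notation.** Matrix inequalities are in the semidefinite order, $\|\cdot\|$ is the Euclidean or spectral norm, and $t_+=\max\{t,0\}$. For a random vector, $\mathrm{rms}(X)=(\mathbb E\|X\|^2)^{1/2}$. As in [1],
$$\mathcal L(P,A,C,R)=APC^T(CPC^T+R)^{-1},$$
$$\mathcal R(P,A,C,Q,R)=APA^T-\mathcal L(P,A,C,R)\,CPA^T+Q .$$
The graph $\mathcal G$ is infinite, connected and undirected, with degrees at most $\Delta$. Adjacency is written $j\sim l$, distance is $d(j,l)$, and $\sum_{\{j,l\}}$ runs over the edges. The largest number of vertices in a ball of radius $r$ is $V(r)$. Since $V$ is submultiplicative, $g=\lim_r r^{-1}\log V(r)$ exists and $V(r)\ge e^{gr}$. The growth is *exponential* if $g>0$.

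## II. The tapered distributed Kalman filter

### A. Statement of the problem

A *network on $\mathcal G$* consists of finitely many subsystems, placed at distinct vertices and described by
$$
\begin{aligned}
x_i(k+1)&=A_{ii}(k)x_i(k)+\sum_{j\sim i}A_{ij}(k)x_j(k)+w_i(k),\\
y_i(k)&=C_i(k)x_i(k)+v_i(k),
\end{aligned}\tag{1}
$$
with $x_i(0)=w_i(-1)$. All dimensions may depend on $k$, and dimension zero represents an absent subsystem or sensor. Bold symbols denote collective quantities. Time arguments are dropped when they are clear.

**Assumption 1.** The vectors $w_i(k)$ and $v_i(k)$ are independent, Gaussian and zero-mean, with covariances $Q_i(k)\ge I$ and $R_i(k)>0$. Moreover $\|A_{ij}(k)\|\le a$ for all $i,j,k$.

Any common positive lower bound on the $Q_i$ can be brought to this form by scaling. For $\gamma\ge1$ define
$$\Pi^\gamma(k+1)=\mathcal R(\Pi^\gamma(k),\gamma\mathbf A,\mathbf C,\mathbf Q,\mathbf R),\qquad \Pi^\gamma(0)=\mathbf Q(-1).\tag{2}$$
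The matrix $\Pi=\Pi^1$ is the error covariance of the optimal centralized predictor. For $\gamma>1$, (2) is the Riccati equation of the inflated, or fading-memory, filter [18], and $\Pi\le\Pi^\gamma$.

We denote by $\mathcal S(a,\gamma,\beta)$ the class of all networks on $\mathcal G$, of any size, that satisfy Assumption 1 and
$$\operatorname{tr}\Pi^\gamma_{ii}(k)\le\beta\qquad\text{for all }i,k.\tag{3}$$

**Remark 1.** Condition (3) concerns only the diagonal blocks, and it follows from the usual uniform assumptions. Suppose that a time-invariant network has bounded local dimensions and noise covariances, and that a bounded gain gives $\|(\mathbf A-\mathbf{LC})^k\|\le K\varrho^k$ with $\varrho<1$. Using the gain $\gamma\mathbf L$ shows that (3) holds for each $\gamma<1/\varrho$, with $\beta$ independent of the size.

Each vertex hosts a processor that can exchange messages with its neighbors. An *$s$-round estimator* is any rule in which $\hat x_i(k)$ is a measurable function of
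$$\{y_j(t):\ t<k,\ d(i,j)\le s(k-t)\}.$$
This covers every scheme with $s$ exchanges per sample, whatever its memory, message size or knowledge of the model. The filter of [1] has $s=1$. We write $e_i=x_i-\hat x_i$.

### B. Distributed prediction scheme

Fix an integer $r\ge1$ and a factor $\gamma\geq1$. Processor $i$ selects a *taper*, that is, a function $\phi=\phi^i$ from the vertices to $[0,1]$ with $\phi_i=1$ and $\phi_j=0$ for $d(i,j)\ge r$. Let
$$\mathcal I=\{j:d(i,j)<r\},\qquad \mathcal B=\{j:d(i,j)=r\},$$
and let $\Phi$ multiply the $j$-th block of a vector by $\phi_j$. The tapered state $z=\Phi x_{\mathcal I}$ has $i$-th block $x_i$. Define the leakage terms
$$\lambda_j(k)=\sum_{l\sim j}(\phi_j-\phi_l)A_{jl}(k)x_l(k),\qquad j\in\mathcal I\cup\mathcal B.\tag{4}$$
Multiplying the equations of subsystem $j$ by $\phi_j$ gives
$$
\begin{aligned}
z(k+1)&=A_{\mathcal{II}}z(k)+\lambda_{\mathcal I}(k)+\Phi w_{\mathcal I}(k),\\
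\Phi y_{\mathcal I}(k)&=C_{\mathcal I}z(k)+\Phi v_{\mathcal I}(k),\\
-\lambda_{\mathcal B}(k)&=A_{\mathcal{BI}}z(k).
\end{aligned}\tag{5}
$$

Processor $i$ runs a Kalman predictor for (5), treating the last line as an additional measurement. It replaces $\lambda$ by $\hat\lambda$, computed from (4) with the estimates $\hat x_l(k)$ published by the processors $l$. With
$$\bar C=\begin{bmatrix}C_{\mathcal I}\\A_{\mathcal{BI}}\end{bmatrix},\qquad \bar R=\operatorname{diag}(R_{\mathcal I},\gamma^{-2}Q_{\mathcal B}),\qquad L(k)=\mathcal L(X(k),A_{\mathcal{II}},\bar C,\bar R),$$
the equations are
$$\hat z(k+1)=A_{\mathcal{II}}\hat z(k)+\hat\lambda_{\mathcal I}(k)+L(k)\left(\begin{bmatrix}\Phi y_{\mathcal I}(k)\\-\hat\lambda_{\mathcal B}(k)\end{bmatrix}-\bar C\hat z(k)\right),\tag{6}$$
$$X(k+1)=\mathcal R(X(k),\gamma A_{\mathcal{II}},\bar C,Q_{\mathcal I},\bar R).\tag{7}$$
They are initialized with $\hat z(0)=0$ and $X(0)=Q_{\mathcal I}(-1)$.

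> **Algorithm 1** (tapered filter at processor $i$)
>
> *Memory requirements:* the taper, $\hat z$, $X$, and the current matrices of the subsystems within distance $r$.
>
> *On-line implementation,* at each time $k$:
> 1. Collect $y_j(k)$, $\hat x_j(k)$ and any model changes from within distance $r$, using $r$ exchanges.
> 2. Compute $\hat\lambda(k)$ and $L(k)$, and update (6) and (7).
> 3. Set $\hat x_i(k+1)=\hat z_i(k+1)$ and $P_i(k+1)=X_{ii}(k+1)$.

This is an $r$-round estimator. Under Assumption 1 and (3) each subsystem has dimension at most $\beta$, so the local order is at most $\beta V(r)$.

### C. Main properties

For each edge let $a_{jl}\le a$ bound both $\|A_{jl}(k)\|$ and $\|A_{lj}(k)\|$ for all $k$. Put
$$\Gamma_i=\sum_{\{j,l\}}a_{jl}^2(\phi^i_j-\phi^i_l)^2 .$$
The least value of $\Gamma_i$ over all tapers is the effective conductance between $i$ and the vertices at distance $r$, when the edges have conductances $a_{jl}^2$. The minimizing taper is the corresponding voltage.

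**Theorem 1.** Let Assumption 1 hold.

(i) For every $\gamma\ge1$, $P_i(k)\le\Pi^\gamma_{ii}(k)$ for all $i,k$.

(ii) Let $\gamma>1$ and let $\beta>0$ satisfy
$$\eta:=\left(\frac{2\Delta\,\beta\,\sup_i\Gamma_i}{1-\gamma^{-2}}\right)^{1/2}<1.\tag{8}$$
If $\operatorname{tr}P_j(t)\le\beta$ for all $j$ and all $t<k$, then
$$\operatorname{var}(e_i(k))\le(1-\eta)^{-2}P_i(k)\qquad\text{for all }i.\tag{9}$$

In particular, under (8), every network in $\mathcal S(a,\gamma,\beta)$ satisfies $\operatorname{var}(e_i(k))\le(1-\eta)^{-2}\Pi^\gamma_{ii}(k)$ for all $i,k$.

For $r=1$, (8) requires weak coupling, much like the small-gain condition of [1]. For larger $r$ the coupling strength is replaced by an effective conductance. On some graphs this tends to zero however strong the coupling is.

## III. Conditions on the graph

### A. A necessary and sufficient condition

For weights $h_j\in[0,1]$ and a finitely supported real function $f$ on the vertices, let
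$$\mathcal E_h(f)=\sum_{\{j,l\}}\min(h_j,h_l)(f_j-f_l)^2.$$
We write $\mathcal E$ when $h\equiv1$. Let $\mathrm{cap}_i(r)$ be the minimum of $\mathcal E(\phi)$ over the tapers of radius $r$ centered at $i$.

We use two classical facts [19, Ch. 2]. First, the simple random walk is recurrent if and only if $\mathrm{cap}_i(r)\to0$ for one, and then every, vertex $i$. Second, on the lattice $\mathbb Z^\nu$ the quantity $\mathrm{cap}_i(r)$ equals $2/r$ for $\nu=1$, is $\Theta(1/\log r)$ for $\nu=2$, and is bounded away from zero for $\nu\ge3$.

**Definition 1.** The graph $\mathcal G$ has a *transient core* if there is $b<\infty$ with the following property. For every $n$ there are a vertex $o$ and weights $h_j\in[0,1]$, with $h_o=1$, such that
$$h_jf_j^2\le b\,\mathcal E_h(f)\quad\text{for all }j\text{ and all }f\text{ vanishing at distance}\ge n\text{ from }o.\tag{10}$$

In electrical terms, the ground is far from $o$, and yet every vertex $j$ has resistance to ground at most $b/h_j$.

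**Proposition 1.**

(i) If $\sup_i\mathrm{cap}_i(r)\to0$, there is no transient core. This is the case whenever $V(r)=O(r^2)$.

(ii) If $\inf_{i,r}\mathrm{cap}_i(r)>0$, or if the growth is exponential, there is a transient core.

(iii) If there is a transient core, then $b$, $o$ and $h$ can be chosen so that $\sum_{d(o,j)<n}h_j=e^{o(n)}$.

We can now state the main result. All constants in it may depend on $\mathcal G$, but not on the network or its size.

**Theorem 2.** The following statements are equivalent.

(a) $\mathcal G$ has no transient core.

(b) For all $a$, $\beta$ and $\gamma>1$ there is $B$ such that $\Pi(k)\le BI$ for every network in $\mathcal S(a,\gamma,\beta)$ and every $k$.

(c) For all $a$, $\beta$, $\gamma>1$ and $\varepsilon>0$ there is $r$ with the following property. Algorithm 1, run without inflation and with tapers $\phi^i_j=(1-d(i,j)/r)_+$, satisfies
$$\operatorname{var}(e_i(k))\le(1+\varepsilon)\,\Pi_{ii}(k)$$
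for every network in $\mathcal S(a,\gamma,\beta)$ and all $i,k$.

(d) For all $a$, $\beta$ and $\gamma>1$ there are $s$ and $\beta'$ such that every network in $\mathcal S(a,\gamma,\beta)$ has an $s$-round estimator with $\mathbb E\|e_i(k)\|^2\le\beta'$ for all $i,k$.

If (a) fails, then for $a=\Delta+2$, every $\gamma>1$ and all large $\beta$, statements (b) and (d) already fail on time-invariant networks.

Thus there is no intermediate kind of graph. Either one local algorithm is nearly optimal throughout each class, or no estimator with a fixed number of rounds even keeps the errors uniformly bounded.

A graph is *quasi-transitive* if its automorphism group has finitely many orbits on the vertices. Every periodic lattice is of this type.

**Corollary 1.** On a quasi-transitive graph, statements (b)–(d) hold if and only if the simple random walk is recurrent. They also hold on every graph with $V(r)=O(r^2)$, and fail on every graph of exponential growth.

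### B. Number of communication rounds

Fix $\gamma>1$ and $a\ge\Delta+2$. Let $s^*(\beta)$ be the least $s$ such that every network in $\mathcal S(a,\gamma,\beta)$ has an $s$-round estimator with $\mathbb E\|e_i(k)\|^2\le4\beta$ for all $i,k$.

**Theorem 3.** On $\mathbb Z^\nu$, for large $\beta$,
$$s^*(\beta)=\begin{cases}\Theta(\beta),&\nu=1,\\ e^{\Theta(\beta)},&\nu=2,\\ \infty,&\nu\ge3,\end{cases}$$
with constants depending on $a$ and $\gamma$. Algorithm 1 attains the upper bounds.

### C. Role of the inflation margin

**Proposition 2.**

(i) If $V(r)=O(r)$, statements (b)–(d) also hold for $\gamma=1$.

(ii) On $\mathbb Z^2$, statements (c) and (d) fail for $\gamma=1$.

## IV. Distributed design and plug and play features

Model (1) includes the PnP events considered in [1]. When subsystem $j$ is plugged in, its dimension becomes positive and $Q_j(k)$ describes its initial uncertainty. When it is unplugged, its dimension drops to zero. Adding, removing or replacing a transducer changes $C_j$ and $R_j$. We assume that the processors and communication links remain in service during these events.

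A change in the matrices of subsystem $j$ enters only the Riccati equations of the processors within distance $r$. These continue from their current values, and all other gains are unaffected. Events may be simultaneous and may occur at every step.

Theorem 1 also provides a local test. Fix $\gamma>1$, $\beta$ and tapers satisfying (8), and let each processor check that
$$\operatorname{tr}P_i(k)\le\beta.\tag{11}$$
As long as all checks succeed, (9) is a valid covariance bound. If one fails, the inflated centralized filter also exceeds the level $\beta$, at the same subsystem and time. On the graphs of Proposition 1(i), $\eta$ can be made arbitrarily small for any $a$, $\beta$ and $\gamma>1$. There the test is conservative only through the inflation and a factor arbitrarily close to one.

In contrast with [1], an unplug event can make the test fail, because a subsystem is now allowed to rely on the sensors of others.

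## V. Examples

### A. An unstable plant with relative measurements

Let $o,n,h,b$ satisfy (10), and let $U=\{j:d(o,j)<n,\ h_j>0\}$. For $p\in\mathbb R^U$, extended by zero, define
$$(Dp)_{\{j,l\}}=\sqrt{\min(h_j,h_l)}\left(\frac{p_j}{\sqrt{h_j}}-\frac{p_l}{\sqrt{h_l}}\right)$$
on the edges that meet $U$ and have $h_jh_l>0$, each with a fixed orientation. Assign each such edge to an endpoint in $U$. Subsystem $j\in U$ has a scalar state $p_j$ and a vector state $\delta_j$, with one entry for each of its edges. The dynamics is
$$p(k+1)=2p(k)+w'(k),\qquad \delta(k+1)=Dp(k)+w''(k),\qquad y(k)=\delta(k)+v(k).\tag{12}$$
All noise and initial covariances are identities.

**Proposition 3.** For every $\gamma\ge1$, network (12) belongs to $\mathcal S(\Delta+2,\gamma,K(1+b))$, where $K$ depends only on $\Delta$ and $\gamma$. Let $f$ equal $1$ within distance $\ell$ of $o$ and vanish at distance $\ge n$. Then every $s$-round estimator satisfies
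$$\liminf_{k\to\infty}\mathbb E\|e_o(k)\|^2\ge\frac{4^{\ell/s}}{\mathcal E_h(f)},\tag{13}$$
and the centralized covariance satisfies
$$\liminf_{k\to\infty}\|\Pi(k)\|\ge\frac{\sum_jh_jf_j^2}{\mathcal E_h(f)}.\tag{14}$$

On $\mathbb Z^3$ take $h\equiv1$, so that absolute measurements exist only on the boundary of a ball of radius $n$. The centralized filter averages over many paths to that boundary, and its local variances are bounded independently of $n$. An $s$-round estimator at the center receives the boundary data about $n/s$ steps late. By (13), a bounded error then requires $s=\Omega(n/\log n)$. Up to a logarithmic factor, messages must cross the whole network at every sample.

### B. Double integrators on the square grid

Let $U=\{1,\dots,N-1\}^2\subset\mathbb Z^2$ with $N$ even, and define $D$ as above with $h\equiv1$. Replace the first equation of (12) by
$$p(k+1)=p(k)+\omega(k)+w'(k),\qquad \omega(k+1)=\omega(k)+w'''(k).\tag{15}$$
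The proof of Proposition 2 shows that the optimal local variances are bounded independently of $N$. It also shows that every $s$-round estimator has steady-state mean-square error $\Omega(N/s^3)$ at the center as $N\to\infty$.

## VI. Conclusions

Under Assumption 1 and an inflation margin, the graph decides whether centralized accuracy at each subsystem can always be reproduced by a scalable distributed filter. It can on lines and square grids, using local models and under arbitrary PnP events. It cannot in general on cubic grids or on graphs of exponential growth. Singular process noise, failures of the communication links, and bounds on the average rather than the largest local variance are not covered here.

## Appendix A. Proofs

Fix a horizon $k$. For a deterministic sequence $u=(u(0),\dots,u(k))$, with $u(-1)=0$, define
$$\rho_j(t;u)^2=\big\|Q_j(t-1)^{-1/2}\big(u(t)-\mathbf A(t-1)u(t-1)\big)_j\big\|^2+\big\|R_j(t)^{-1/2}C_j(t)u_j(t)\big\|^2,$$
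where the second term is omitted for $t=k$. Put
$$J(u)=\sum_{j,t}\rho_j(t;u)^2=u^T\mathbf Hu.$$
For a set $\mathcal Y$ of measurements, $J_{\mathcal Y}$ keeps all the first terms and only those second terms that belong to $\mathcal Y$.

**Lemma 1.** The least mean-square error in estimating $\xi^T\mathbf x(k)$ from $\mathcal Y$ is
$$\max_{u\ne0}\ (\xi^Tu(k))^2/J_{\mathcal Y}(u).\tag{16}$$
Moreover, every network in $\mathcal S(a,\gamma,\beta)$ satisfies, for all $u$, $j$ and $t\le k$,
$$\|u_j(t)\|^2\le\beta\sum_{t'\le t}\gamma^{-2(t-t')}\sum_l\rho_l(t';u)^2.\tag{17}$$

*Proof.* Given $\mathcal Y$, the state trajectory is Gaussian, and its inverse covariance is the matrix of $J_{\mathcal Y}$. This gives (16). For (17), apply (16) with horizon $t$ to the plant with matrices $\gamma\mathbf A$ and to the sequence $\gamma^{t'-t}u(t')$, and use (3). □

### Proof of Theorem 1

(i) Apply (16) to the plant with matrices $\gamma\mathbf A$, and restrict $u$ to be supported in $\mathcal I$. The terms of the vertices in $\mathcal B$ become $\|\gamma Q_{\mathcal B}^{-1/2}A_{\mathcal{BI}}u(t)\|^2$ for $t<k$. The restricted form is therefore the one associated with the model $(\gamma A_{\mathcal{II}},\bar C,Q_{\mathcal I},\bar R)$. Restriction can only decrease the maximum, so $X(k)\le\Pi^\gamma_{\mathcal{II}}(k)$.

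(ii) Partition $L=[L_y\ \ L_{\mathcal B}]$, and put $F=A_{\mathcal{II}}-L\bar C$ and $\tilde\lambda=\lambda-\hat\lambda$. By (5) and (6), the error $\tilde z=z-\hat z$ starts from $\Phi w_{\mathcal I}(-1)$ and obeys
$$\tilde z(t+1)=F\tilde z(t)+\Phi w_{\mathcal I}(t)-L_y\Phi v_{\mathcal I}(t)+[\,I\ \ {-L_{\mathcal B}}\,]\tilde\lambda(t).\tag{18}$$
Equation (7) can be written as
$$X(t+1)=\gamma^2FX(t)F^T+Q_{\mathcal I}+\gamma^2L_yR_{\mathcal I}L_y^T+L_{\mathcal B}Q_{\mathcal B}L_{\mathcal B}^T.\tag{19}$$

Fix $i$, $k$ and a vector $\xi$, and put $\pi=(\xi^TP_i(k)\xi)^{1/2}$. Since $e_i=\tilde z_i$, solving (18) gives
$$\xi^Te_i(k)=\zeta+\sum_{t=1}^kc(t)^T\tilde\lambda(t-1).\tag{20}$$
Here $\zeta$ collects the terms in $\Phi w$ and $\Phi v$. The row vector $c(t)^T$ is $\xi^T$ times the $i$-th block row of $F(k-1)\cdots F(t)[\,I\ \ {-L_{\mathcal B}(t-1)}\,]$.

Solve (19) in the same way. The inequalities $\Phi Q_{\mathcal I}\Phi\le Q_{\mathcal I}$, $\Phi R_{\mathcal I}\Phi\le R_{\mathcal I}$ and $Q_j\ge I$ yield, for every $\gamma\ge1$,
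$$\mathrm{rms}(\zeta)\le\pi,\qquad\sum_{t=1}^k\gamma^{2(k-t)}\|c(t)\|^2\le\pi^2.$$

Let $\mu_k$ be the largest value of $\mathrm{rms}(e_j(t))$ over all $j$ and $t<k$, with $\mu_0=0$. For $t<k$, (4) and the Cauchy–Schwarz inequality give
$$\mathbb E\|\tilde\lambda(t)\|^2\le\Delta\sum_j\sum_{l\sim j}(\phi_j-\phi_l)^2a_{jl}^2\,\mu_k^2=2\Delta\Gamma_i\mu_k^2.$$
Also $\sum_t\|c(t)\|\le\pi(1-\gamma^{-2})^{-1/2}$. Hence
$$\mathrm{rms}\Big(\sum_tc(t)^T\tilde\lambda(t-1)\Big)\le\pi\,\eta\,\mu_k/\sqrt\beta.\tag{21}$$

We conclude by induction on $k$. If (9) holds before time $k$, taking traces gives $\mu_k\le\sqrt\beta/(1-\eta)$. The triangle inequality in (20) then gives
$$\mathrm{rms}(\xi^Te_i(k))\le\pi+\frac{\pi\eta}{1-\eta}=\frac{\pi}{1-\eta},$$
which is (9) at time $k$. □

### Proof of Proposition 1

The following lemma handles exponential growth.

**Lemma 2.** Let $g>0$. For every $n$ there is a tree of shortest paths in $\mathcal G$, with a root $o$ and all leaves at depth $n$, that carries numbers $\theta_j>0$ with these properties: $\theta_o=1$, the number at each internal vertex is the sum of those at its children, and $\theta_j\le2e^{-g\,d(o,j)}$.

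*Proof.* Choose $0<g'<g''<g$ with $e^{(g-g')n}\le2$. There are arbitrarily large $R$ for which some vertex $v$ has at least $e^{g''R}$ vertices at distance exactly $R$, since otherwise $V(r)=O(e^{g''r})$. Join $v$ to these vertices by a tree of shortest paths. Let $N_j$ count the leaves descending from $j$, and let $o$ maximize $N_je^{g'd(v,j)}$. Comparing $o$ with $v$ gives
$$\Delta^{R-d(v,o)}\ge N_o\ge e^{(g''-g')R}.$$
So $R-d(v,o)\ge n$ for large $R$. Keep the first $n$ generations below $o$ and put $\theta_j=N_j/N_o$. By maximality, $\theta_j\le e^{-g'd(o,j)}\le2e^{-g\,d(o,j)}$. □

We now prove the proposition.

(i) Taking $j=o$ in (10) gives $1\le b\,\mathrm{cap}_o(n)$, which is impossible for large $n$.

If $V(r)=O(r^2)$, use the taper
$$\phi_j=\Big(1-\frac{\log(1+d(i,j))}{\log(1+r)}\Big)_+.$$
An edge between distances $\ell$ and $\ell+1$ contributes at most $(1+\ell)^{-2}\log^{-2}(1+r)$ to $\mathcal E(\phi)$. Each dyadic range of distances thus contributes $O(\log^{-2}r)$, and $\mathcal E(\phi)=O(1/\log r)$ uniformly in $i$.

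(ii) In the first case take $h\equiv1$ and $b=1/\inf_{i,r}\mathrm{cap}_i(r)$.

In the second case put $\sigma_\ell=e^{-g\ell}(1+g\ell/2)^2$. Then $\sigma_0=1$, $\sigma_1<1$ and $\sigma_{\ell+1}\le\sigma_1\sigma_\ell$. Let $h_j=\sigma_{d(o,j)}$ on the tree of Lemma 2, and $h_j=0$ elsewhere. The edge from $j$ to its parent $j^-$ has weight $h_j$ in $\mathcal E_h$.

If $f$ vanishes at distance $\geq n$, telescoping over the generations gives $f_o=\sum_{j\ne o}\theta_j(f_{j^-}-f_j)$. The $\theta_j$ of each generation sum to one, so
$$f_o^2\le\mathcal E_h(f)\sum_{j\ne o}\frac{\theta_j^2}{h_j}\le\mathcal E_h(f)\sum_{\ell\ge1}\frac{2}{(1+g\ell/2)^2}\le\frac4g\,\mathcal E_h(f).$$
Along the path from $o$ to a tree vertex $j$,
$$h_j(f_j-f_o)^2\le\mathcal E_h(f)\sum_{\ell=1}^{d(o,j)}\frac{h_j}{\sigma_\ell}\le\frac{\mathcal E_h(f)}{1-\sigma_1}.$$
Therefore (10) holds with $b=8/g+2/(1-\sigma_1)$.

(iii) If $g=0$, the sum is at most $V(n)=e^{o(n)}$. If $g>0$, the weights just constructed have sum at most $\sum_{\ell\le n}V(\ell)\sigma_\ell=e^{o(n)}$. □

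### Proof of Proposition 3

The entries of $D$ have modulus at most one, so Assumption 1 holds with $a=\Delta+2$. For $p_j=\sqrt{h_j}f_j$ we have $\|Dp\|^2=\mathcal E_h(f)$. Thus (10) says that $D^TD$ is invertible and that the diagonal entries of its inverse are at most $b$.

Consider the plant with matrix $\gamma\mathbf A$. For $k\ge2$, $y(k-1)$ equals $\gamma Dp(k-2)$ plus noise of covariance $2I$. Least squares therefore estimates every $p_j(k-2)$ with error variance at most $2b$. The state $x_i(k)$ is a combination of at most $\Delta+1$ of these variables and of noise terms, with the number of terms and the coefficients bounded in terms of $\Delta$ and $\gamma$. For $k\le1$ the zero estimate has bounded error. Since $\Pi^\gamma$ is the optimal covariance for this plant, $\operatorname{tr}\Pi^\gamma_{ii}(k)\le K(1+b)$.

For the lower bounds, put $\bar p_j=\sqrt{h_j}f_j$ and
$$u(t)=2^{t-k}\big(\bar p,\tfrac12D\bar p\big).$$
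This sequence solves the noise-free dynamics, and its initial term in $J$ tends to zero as $k\to\infty$. Its output has squared norm $4^{t-k-1}\mathcal E_h(f)$ and is supported at distance at least $\ell$ from $o$.

Processor $o$ therefore has access to a nonzero output only for $k-t\ge\ell/s$. These outputs contribute at most $4^{-\ell/s}\mathcal E_h(f)$ to $J_{\mathcal Y}(u)$. Since $\bar p_o=1$, (16) gives (13). With all measurements included, $\limsup_kJ(u)\le\mathcal E_h(f)$, while $\|u(k)\|^2\ge\sum_jh_jf_j^2$. This gives (14). □

### Proof of Theorem 2

Let $\mathcal X$ be the graph on the pairs $\alpha=(j,t)$, $t\in\mathbb Z$, in which distinct pairs $(j,t)$ and $(l,t')$ are adjacent when $d(j,l)+|t-t'|\le2$. It has bounded degree, and its balls of radius $r$ have at most $(4r+1)V(2r)$ points. If $g=0$, it follows that
$$Z_\tau=\sup_\alpha\sum_{\alpha'}e^{-2\tau d_{\mathcal X}(\alpha,\alpha')}<\infty\qquad\text{for every }\tau>0.$$

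The off-diagonal blocks of $\mathbf H$ are supported on edges of $\mathcal X$ and have norm at most $K_0=a+(\Delta+1)a^2$. For a scalar function $\psi$, the identity $2\psi_\alpha\psi_{\alpha'}=\psi_\alpha^2+\psi_{\alpha'}^2-(\psi_\alpha-\psi_{\alpha'})^2$ gives
$$J(\psi u)\le(\psi^2u)^T\mathbf Hu+K_0\sum_{\{\alpha,\alpha'\}}(\psi_\alpha-\psi_{\alpha'})^2\|u_\alpha\|\|u_{\alpha'}\|.\tag{22}$$

We need two intermediate results. The first extracts a transient core from any trajectory that is almost invisible.

**Lemma 3.** Suppose that $\mathcal G$ has no transient core, and let $\gamma>1$. There is $B$, depending only on $\mathcal G,a,\gamma,\beta$, such that every network in $\mathcal S(a,\gamma,\beta)$ satisfies
$$\|u\|^2\le B\,J(u)\qquad\text{for every horizon and every }u.\tag{23}$$

*Proof. Step 1: a bound in the maximum norm.* Normalize $u$ so that $\max_\alpha\|u_\alpha\|=\|u_o(t_0)\|=1$, and let $\epsilon=\max_{j,t}\rho_j(t;u)$. We show that $\epsilon$ is bounded below. Define
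$$\tilde h_j=\max_{t\le t_0}\gamma^{t-t_0}\|u_j(t)\|^2,\qquad h_j=\max_l2^{-d(j,l)}\tilde h_l .$$
Then $\tilde h\le h\le1$ and $h_o=1$. The values of $h$ at adjacent vertices differ by at most a factor two, so $\tilde h_l+\tilde h_m\le3\min(h_l,h_m)$ on each edge.

Let $f$ be a finitely supported function on the vertices. Since $Q_l\ge I$,
$$\rho_l(t';fu)\le|f_l|\,\epsilon+a\sum_{m\sim l}|f_l-f_m|\,\|u_m(t'-1)\|.$$
For $t'\le t_0$ we have $\|u_m(t'-1)\|^2\le\gamma^{t_0-t'+1}\tilde h_m$. Squaring and summing over $l$ gives
$$\sum_l\rho_l(t';fu)^2\le2\epsilon^2\|f\|^2+6a^2\Delta\,\gamma^{t_0-t'+1}\mathcal E_h(f).$$
Insert this into (17), written for $fu$ at a time $t\le t_0$, and multiply by $\gamma^{t-t_0}$. The sums over $t'$ are geometric with ratios $\gamma^{-2}$ and $\gamma^{-1}$. Hence
$$\tilde h_jf_j^2\le K_1\big(\epsilon^2\|f\|^2+\mathcal E_h(f)\big)\qquad\text{for all }j,\tag{24}$$
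where $K_1$ depends only on $a,\Delta,\gamma,\beta$.

Given $j$, let $l$ attain the maximum that defines $h_j$. On a shortest path $j=j_0,j_1,\dots$ to $l$ we have $h_{j_m}\ge2^mh_j$. The Cauchy–Schwarz inequality gives $h_j(f_j-f_l)^2\le2\mathcal E_h(f)$. Since $h_j\le\tilde h_l$, (24) yields
$$\max_jh_jf_j^2\le2K_1\epsilon^2\|f\|^2+(2K_1+4)\mathcal E_h(f).\tag{25}$$

Put $b=4K_1+8$. As there is no transient core, there is an $n$, depending only on $\mathcal G$ and $b$, for which no choice of $o$ and $h$ satisfies (10). If $f$ vanishes at distance $\ge n$ from $o$, then $h\ge2^{-n}$ on its support, and so
$$\|f\|^2\le2^nV(n)\max_jh_jf_j^2.$$
Let $K_2^2=4K_12^nV(n)$. If $K_2\epsilon\le1$, then (25) would imply (10). Thus $K_2\epsilon>1$, and by homogeneity
$$\max_\alpha\|u_\alpha\|\le K_2\max_\alpha\rho_\alpha(u)\qquad\text{for all }u,\tag{26}$$
where $\rho_{(j,t)}(u)=\rho_j(t;u)$.

*Step 2: passage to the Euclidean norm.* Fix $\alpha_0$ and let $\psi_\alpha=e^{-\tau d_{\mathcal X}(\alpha,\alpha_0)}$. Then
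$$\rho_\alpha(\psi u)\le\psi_\alpha\rho_\alpha(u)+a(\Delta+1)(e^\tau-1)\max_{\alpha'}\|\psi_{\alpha'}u_{\alpha'}\|.$$
Choose $\tau>0$ with $K_2a(\Delta+1)(e^\tau-1)\le1/2$. Applying (26) to $\psi u$ and absorbing the last term gives
$$\|u_{\alpha_0}\|^2\le4K_2^2\sum_\alpha e^{-2\tau d_{\mathcal X}(\alpha,\alpha_0)}\rho_\alpha(u)^2.$$
By Proposition 1(ii), $g=0$. Summing over $\alpha_0$ proves (23) with $B=4K_2^2Z_\tau$. □

**Lemma 4.** Let $g=0$, and consider a network in $\mathcal S(a,1,\beta)$ that satisfies (23). There is $K$, depending only on $\mathcal G,a,\beta,B$, such that for $r>K$ the filter in Theorem 2(c) satisfies
$$\operatorname{var}(e_i(k))\le(1-K/r)^{-2}\,\Pi_{ii}(k)\qquad\text{for all }i,k.$$

*Proof.* We bound the coefficients in (20), now with $\gamma=1$. By (6) and (18), the block $c_j(t)$ is also the coefficient of $\hat\lambda_j(t-1)$ in $\xi^T\hat z_i(k)$, when $\hat\lambda$ and $\Phi y$ are regarded as free inputs.

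The Kalman prediction $\hat z(k)$ is the final value of the least-squares trajectory of the local model. As in the proof of Theorem 1(i), the normal matrix of this problem is the principal submatrix $\mathbf H_{\mathcal I}$ of $\mathbf H$ on $\mathcal I\times\{0,\dots,k\}$. Let $u$ be supported there, with $\mathbf H_{\mathcal I}u$ equal to $\xi$ at $(i,k)$ and zero elsewhere. The normal equations give
$$c_j(t)=Q_j(t-1)^{-1}\big(u(t)-\mathbf A(t-1)u(t-1)\big)_j .\tag{27}$$

Take $\psi_\alpha=e^{\tau d_{\mathcal X}(\alpha,(i,k))}$. On each edge of $\mathcal X$ we have $(\psi_\alpha-\psi_{\alpha'})^2\le(e^\tau-1)^2\psi_\alpha\psi_{\alpha'}$. If $\Delta_{\mathcal X}$ bounds the degrees of $\mathcal X$, then (22) and (23) give
$$B^{-1}\|\psi u\|^2\le\|\xi\|\,\|\psi u\|+K_0\Delta_{\mathcal X}(e^\tau-1)^2\|\psi u\|^2.$$
For a small $\tau$, depending only on $a,\Delta,B$, this implies $\|\psi u\|\le2B\|\xi\|$. Therefore $\sum_\alpha\|u_\alpha\|\le2BZ_\tau^{1/2}\|\xi\|$.

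Since $P_i(k)\ge I$, we have $\|\xi\|\le\pi$. By (27),
$$\sum_{j,t}\|c_j(t)\|\le K_3\pi,\qquad K_3=2BZ_\tau^{1/2}\big(1+a(\Delta+1)\big).$$
The linear taper gives $\mathrm{rms}(\tilde\lambda_j(t))\le a\Delta\mu_k/r$ for $t<k$. So (21) holds with $\eta=K/r$, where $K=K_3a\Delta\sqrt\beta$. By Theorem 1(i), $P_i(k)\le\Pi_{ii}(k)$, and hence $\operatorname{tr}P_i(k)\le\beta$. The induction following (21) completes the proof. □

We can now prove the theorem. Assume (a). Lemma 3 and (16) give (b). Since $g=0$ and $\mathcal S(a,\gamma,\beta)\subseteq\mathcal S(a,1,\beta)$, Lemma 4 gives (c). Clearly (c) implies (d).

Suppose that (a) fails. For each $n$, build network (12) from the weights of Proposition 1(iii). For any fixed $\gamma$, Proposition 3 places all these time-invariant networks in one class $\mathcal S(\Delta+2,\gamma,\beta)$.

Let $m_\ell=\sum_{d(o,j)\le\ell}h_j$, so that $m_0=1$ and $m_{n-1}=e^{o(n)}$. For $1\le\ell<n$, the indicator $f$ of the ball of radius $\ell$ around $o$ satisfies
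$$\mathcal E_h(f)\le\Delta(m_\ell-m_{\ell-1}).$$
With $\ell=n-1$, the right side of (13) is at least $4^{(n-1)/s}/(\Delta m_{n-1})$. This tends to infinity for every fixed $s$, so (d) fails, and therefore (c) fails.

If (b) held, (14) would give $m_\ell\le B\Delta(m_\ell-m_{\ell-1})$ for $1\le\ell<n$. Then $m_{n-1}\ge(1+1/(B\Delta))^{n-1}$, which contradicts $m_{n-1}=e^{o(n)}$. □

### Proof of Corollary 1

On a quasi-transitive graph there are only finitely many distinct functions $\mathrm{cap}_i(\cdot)$. They all tend to zero in the recurrent case, and all have positive limits in the transient case. Every assertion now follows from Proposition 1 and Theorem 2. □

### Proof of Theorem 3

Write $\mathrm{cap}(r)$ for the common value of $\mathrm{cap}_i(r)$. With the minimizing tapers, $\Gamma_i\le a^2\mathrm{cap}(r)$. Theorem 1 gives mean-square error at most $4\beta$ as soon as
$$\mathrm{cap}(r)\le\frac{1-\gamma^{-2}}{8\Delta a^2\beta}.$$
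This proves the two upper bounds.

For the lower bounds use (12) with $h\equiv1$ and $n$ even. A function vanishing at distance $\ge n$ from $o$ also vanishes at distance $\ge2n$ from each $j\in U$. So (10) holds with $b=1/\mathrm{cap}(2n)$.

The function $f_j=\min\{1,(2-2d(o,j)/n)_+\}$ equals one up to distance $n/2$ and has $\mathcal E(f)=O(n^{\nu-2})$. By (13), an $s$-round estimator with mean-square error at most $4\beta$ must satisfy
$$4^{n/(2s)}=O(\beta n^{\nu-2}).\tag{28}$$
The network belongs to $\mathcal S(a,\gamma,\beta)$ whenever $K(1+1/\mathrm{cap}(2n))\le\beta$.

- For $\nu=1$ we can take $n=\Theta(\beta)$, and (28) gives $s=\Omega(\beta)$.
- For $\nu=2$ we can take $\log n=\Theta(\beta)$, and (28) gives $s=\Omega(n/\log\beta)=e^{\Omega(\beta)}$.
- For $\nu\ge3$ and large $\beta$, every even $n$ is allowed, and no finite $s$ satisfies (28). □

### Proof of Proposition 2

(i) Consider a network in $\mathcal S(a,1,\beta)$. Let $u$ be an eigenvector for the least eigenvalue $\vartheta$ of $\mathbf H$, normalized so that $\max_\alpha\|u_\alpha\|=\|u_{\alpha_0}\|=1$.

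The graph $\mathcal X$ has at most quadratic growth. By the proof of Proposition 1(i), it carries a taper $\psi$ centered at $\alpha_0$ with $K_0\mathcal E(\psi)\le1/(2\beta)$. Its support has at most $K_4$ points, where $K_4$ depends only on $\mathcal G,a,\beta$. By (17) with $\gamma=1$ and by (22),
$$\frac1\beta\le J(\psi u)\le\vartheta K_4+\frac1{2\beta}.$$
Thus (23) holds with $B=2\beta K_4$. This gives (b), and Lemma 4 gives (c) and (d).

(ii) Consider the network of Section V-B.

*Centralized error.* The matrix $D^TD$ is the Dirichlet Laplacian of the square. Its orthonormal eigenvectors $\varphi_m$, indexed by $m\in\{1,\dots,N-1\}^2$, are products of sines with entries of modulus at most $2/N$. Its eigenvalues satisfy $4\|m\|^2/N^2\le\kappa_m\le8$.

Project $p$ and $\omega$ on $\varphi_m$, and $y$ on the orthonormal vectors $D\varphi_m/\sqrt{\kappa_m}$. This produces independent double integrators. The position of mode $m$ is observed, with one step of delay, in white noise of variance $2/\kappa_m$.

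Fit a straight line to the last $T\ge2$ observations of a mode, and use it to estimate $p(k-1)$, $p(k)$ and $\omega(k)$. The regression weights are $O(1/T)$. Over the window, the process noise moves the state from its noise-free evolution by $O(T^3)$ in mean square. The mean-square errors are therefore
$$O\big(1/(\kappa_mT)+T^3\big).$$
If fewer than $T$ observations exist, the zero estimate has mean-square error $O(T^3)$. The choice $T=\lceil2\kappa_m^{-1/4}\rceil$ gives $O(\kappa_m^{-3/4})$ in both cases.

The errors of different modes are independent and have zero mean. At any one vertex the mean-square errors are thus at most a constant times
$$N^{-2}\sum_m(N/\|m\|)^{3/2}=O(1).$$
The estimates of $p(k-1)$ also predict $\delta_j(k)$ with bounded error. Hence all these networks lie in one class $\mathcal S(\Delta+2,1,\beta)$.

*Distributed error.* Let $o$ be the center, $T=\lfloor(N/2-2)/s\rfloor$ and $k\ge T$. Construct $u$ from the zero state by the noise-free dynamics, with one modification. For $t=1,\dots,T$, add $t/V(st+1)$ to $\omega_j(k-t)$ at every vertex $j$ within distance $st+1$ of $o$. All these vertices lie in $U$.

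Up to time $k-t$, the vertices within distance $st+1$ have identical position histories. So every output available to $o$ vanishes along $u$. Both $J_{\mathcal Y}(u)$ and the final position at $o$ equal $\sum_{t\le T}t^2/V(st+1)$. By (16), every $s$-round estimator satisfies
$$\mathbb E\|e_o(k)\|^2\ge\sum_{t=1}^T\frac{t^2}{V(st+1)}=\Omega(T/s^2).$$
For fixed $s$ this is unbounded as $N\to\infty$. Hence (d) fails, and so does (c). □
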